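# Ridge Regularized VAR Inference with Many Series and Many Lags

Claude

*Autonomous unpublished manuscript*

**Abstract:** The asymptotic theory of ridge regularized VAR estimators takes the number of series $K$ to be fixed and the lag order $p$ to be fixed or slowly growing. I let both grow, without sparsity, so that $Kp/T$ may approach any $c<1$. For geometrically stable processes with $K=o(\sqrt T/\log T)$ and $p=o(T/\log^3T)$, the uncorrected ridge estimator remains root-$T$ asymptotically normal. Its variance is the classical one divided by $1-c$. Its mean contains a new, explicit term that is present even if the penalty is centered at the truth. Under a light penalty, the usual $t$-statistics and impulse response intervals are valid once $T$ is replaced by $T-Kp$. The limit theorem fails when $K$ is of order $\sqrt T$.

**Keywords:** ridge regression, vector autoregression, many regressors, sieve approximation, impulse responses.

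## 1 Introduction

A monthly VAR with 15 series and 12 lags has 180 regressors per equation. With thirty years of data, they use up half of the sample. Standard asymptotic theory says little about such a model, because it begins by replacing the sample autocovariance matrix with its expectation $\Gamma$.

This is also true of the theory for ridge regularized least squares (RLS). The main result of Ballarin (2021, Theorem 1) holds for fixed $K$ and $p$. If the penalty satisfies $T^{-1/2}\Lambda\xrightarrow{p}\Lambda_0$ and its center converges to $\underline{\boldsymbol\beta}_0$, then
$$\sqrt T(\hat{\boldsymbol\beta}^R-\boldsymbol\beta)\xrightarrow{d}\mathcal N\big((\Gamma^{-1}\otimes I_K)\Lambda_0(\underline{\boldsymbol\beta}_0-\boldsymbol\beta),\ \Gamma^{-1}\otimes\Sigma_u\big).\tag{1}$$
The sieve version, his Theorem 6, keeps $K$ fixed and requires $p^3/T\to0$ and $\Lambda_0=0$.

I extend (1) to models in which $Kp$ is any fraction of $T$ below one. The number of unrestricted coefficients can then be almost of order $T^{3/2}$. There are three findings.

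First, no debiasing is needed under a light penalty. Every regressor is subject to feedback and the sample autocovariance matrix is inconsistent, yet the only cost is a loss of degrees of freedom.

Second, a penalty of order $\sqrt T$ creates a bias that (1) does not show. Centering the penalty correctly does not remove it.

Third, series and lags are not interchangeable. At the same ratio $Kp/T$, the limit theorem holds for $K=o(\sqrt T/\log T)$ and fails for $K$ of order $\sqrt T$.

These results need a stronger assumption on the innovations than the four moments used for (1). The Gaussian VAR is included.

**Related Literature.** The sieve theory of Berk (1974), Lewis and Reinsel (1985) and Lütkepohl and Poskitt (1991) assumes $p^3/T\to0$. Krampe et al. (2020) allow many series under sparsity. With proportionally many regressors, Cattaneo et al. (2018) study exogenous designs, and Lahiry and Tieplova (2026) study debiased ridge with autoregressive regressors that are independent of the errors.

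The closest work is Mikusheva and Sølvsten (2024). They show that least squares can be inconsistent when one error term feeds back into many otherwise exogenous regressors, and they construct a corrected estimator. Here no part of the design is strictly exogenous and the estimator is left as it is. That VAR bias grows with the number of series is known from Nicholls and Pope (1988) and Abadir et al. (1999).

The proofs concern the block-Hankel matrices whose singular values were located by Loubaton (2016). I borrow the spectral bounds of Bandeira et al. (2023) and Brailovskaya and van Handel (2024), the displacement identities of Kailath et al. (1979), and the cumulant expansion of Lytova and Pastur (2009). Deriving normality by integration by parts follows Stein's method; see Bellec and Zhang (2023) for its use in regression. The main new step bounds the bias by $o(T^{-1/2})$. It compares the data with complex noise, for which a symmetry makes the bias exactly zero.

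**Outline.** Section 2 gives the model and the main results. Section 3 treats impulse responses. Section 4 concludes. Section 5 contains all proofs.

## 2 Ridge Regularized VAR Estimation

**Notation.** Consider the $K$-dimensional process
$$y_t=\sum_{j\ge1}A_jy_{t-j}+u_t=\sum_{j\ge0}\Phi_ju_{t-j},\qquad \Phi_0=I_K .$$
Let $z_t=(y_{t-1}',\dots,y_{t-p}')'$, $Z=(z_1,\dots,z_T)$ and $B=(A_1,\dots,A_p)$. Write $\Gamma(h)=\mathbb E[z_tz_{t-h}']$, $\Gamma=\Gamma(0)$, $\hat\Gamma=ZZ'/T$ and $c_T=Kp/T$.

A nonnegative diagonal $K^2p\times K^2p$ penalty $\Lambda$ splits into one matrix $\Lambda_i$ for each equation. If $\beta_i'$ is row $i$ of $B$, the RLS estimator with center $\beta_{0,i}$ is
$$\hat\beta_i^R=(ZZ'+\Lambda_i)^{-1}\Big(\sum_{t=1}^Tz_ty_{it}+\Lambda_i\beta_{0,i}\Big).$$
With $\hat U$ the matrix of its residuals, set $\hat\Sigma^R=\hat U\hat U'/(T-Kp)$.

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The process, $K$, $p$ and all test vectors may depend on $T$. The positive constants $C$ and $\eta$ do not.

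**Assumptions.**

**Assumption A.** $u_t=\Theta\varepsilon_t$, where $\Theta$ is square and $\Sigma_u=\Theta\Theta'$ has eigenvalues in $[1/C,C]$. Moreover, $\varepsilon_{it}=\chi_i(\xi_{it})$ for independent standard normal $\xi_{it}$ and $C$-Lipschitz functions $\chi_i$, with $\mathbb E\varepsilon_{it}=\mathbb E\varepsilon_{it}^3=0$ and $\mathbb E\varepsilon_{it}^2=1$.

Normal and uniform shocks are examples. Skewed and heavy-tailed shocks are excluded.

**Assumption B.** $\sum_j(\|A_j\|+\|\Phi_j\|)\le C$ and $\sqrt T\sum_{j>p}\|A_j\|\to0$.

The first part keeps the eigenvalues of $\Gamma$ in $[1/C,C]$. The second is the usual sieve condition, and is automatic for a VAR($p$).

**Assumption C.**

(i) $c_T\le1-\eta$ and $p\log^3T/T\to0$.

(ii) There are integers $q\ge1$ with $Kq/\sqrt T\to0$ and $\sqrt T\sum_{j>q}(\|A_j\|+\|\Phi_j\|)\to0$.

The integer $q$ is not used in estimation. If the coefficients decay at a uniform geometric rate, $q$ can be a multiple of $\log T$, and (ii) holds whenever $K=o(\sqrt T/\log T)$. For instance, $K=T^\gamma$ and $p=cT^{1-\gamma}$ are allowed for all $0<\gamma<1/2$ and $0<c<1$.

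**Assumption D.** $\|T^{-1/2}\Lambda-\Lambda_0\|\xrightarrow{p}0$, and $\|\beta_{0,i}-\underline\beta_{0,i}\|\xrightarrow{p}0$ in the equations considered. The diagonal matrix $\Lambda_0$ and the vectors $\underline\beta_{0,i}$ are deterministic with norm at most $C$.

Subject to this, the penalty and its center may depend on the data in any way.

### 2.1 Asymptotic Theory

Define
$$\mu_i=\frac{\Gamma^{-1}}{1-c_T}\left\{\Lambda_{0,i}(\underline\beta_{0,i}-\beta_i)+\sum_{h\ge1}\frac{\operatorname{tr}\big[\Gamma^{-1}\Lambda_{0,i}\Gamma^{-1}\Gamma(h)\big]}{T-K(p-h)_+}\,\mathbb E[z_tu_{i,t-h}]\right\}.\tag{2}$$
The traces are the Fourier coefficients of a function bounded by $CKp$. The series therefore converges, and its norm is $O(c_T)$.

**Theorem 1.** *Let Assumptions A–D hold. Let $\mathcal I$ be a set of equations of bounded size, and let $l_i\in\mathbb R^{Kp}$, $i\in\mathcal I$, be deterministic with $\sum_i\|l_i\|^2=1$. Then, for $i,j\in\mathcal I$,*

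*(a) $l_i'\hat\Gamma^{-1}l_j-l_i'\Gamma^{-1}l_j/(1-c_T)\xrightarrow{p}0$;*

*(b) $l_i'(\hat\beta^R_i-\beta_i)=O_p(T^{-1/2})$;*

*(c) $\hat\Sigma^R_{ij}-\Sigma_{u,ij}\xrightarrow{p}0$;*

*(d) with $\sigma_T^2=(1-c_T)^{-1}\sum_{i,j\in\mathcal I}\Sigma_{u,ij}\,l_i'\Gamma^{-1}l_j$,*
$$\frac1{\sigma_T}\sum_{i\in\mathcal I}l_i'\big\{\sqrt T(\hat\beta^R_i-\beta_i)-\mu_i\big\}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* See Section 5.3.

For fixed $K$ and $p$, part (d) is (1). The vectors $l_i$ are unrestricted and may load on all series and all lags. By (a), the inconsistency of $\hat\Gamma^{-1}$ supplies exactly the variance factor that (d) requires. This gives feasible inference.

**Corollary 1.** *If in addition $\Lambda_0=0$, then*
$$\frac{\sum_il_i'(\hat\beta_i^R-\beta_i)}{\big\{\sum_{i,j}\hat\Sigma^R_{ij}\,l_i'(ZZ')^{-1}l_j\big\}^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$
*In particular, this holds for least squares.*

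**Shrinkage Bias.** To see the effect of the series in (2), take $y_t=\theta y_{t-1}+u_t$ with $|\theta|<1$, $\Sigma_u=I_K$ and $p\ge2$. Set $\Lambda=\lambda\sqrt T\,I$ and center the penalty at the true coefficients. Let $l$ select the first own lag.

Then $l'\Gamma^{-1}z_t=u_{i,t-1}$, so only $h=1$ contributes. Since $\Gamma^{-1}$ is block tridiagonal and $\Gamma(1)\Gamma^{-1}$ is the companion matrix, $\operatorname{tr}[\Gamma^{-2}\Gamma(1)]=-\theta K(p-2)$. Hence, if $c_T\to c$,
$$l'\mu_i\to-\frac{\lambda\theta c}{(1-c)^2}.$$
In fixed dimension, a root-$T$ consistent center makes such a penalty harmless (Ballarin, 2021, Theorem 2). That conclusion fails when $c>0$.

### 2.2 The Number of Series

For geometrically stable processes, the restriction on $K$ is sharp up to its logarithm.

**Proposition 1.** *Let $y_t=u_t+\theta u_{t-1}$ with $u_t$ i.i.d. $\mathcal N(0,I_K)$ and $0<|\theta|<1$. Suppose that $\Lambda=0$, $c_T\to c\in(0,1)$ and $K/\sqrt T\to\kappa\in(0,\infty)$. Then*
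$$\sqrt T(\hat A_1-A_1)_{11}=N_T-\frac{\theta\kappa}{1-c}+o_p(1),$$
*where $N_T$ is a function of the innovations that does not involve $\theta$. The left side has no centered normal limit.*

*Proof.* See Section 5.4.

## 3 Impulse Response Inference

Let $\hat\Phi_h^R$ be computed from the RLS coefficients by the usual recursion. I use the lag-adapted penalty $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_p\}\otimes I_{K^2}$, centered at zero.

**Theorem 2.** *Let Assumptions A–C hold and let $\max_j\lambda_j=o_p(\sqrt T)$. Fix $h\ge1$ and suppose that $p\ge q+h$. For deterministic unit vectors $a,b\in\mathbb R^K$,*
$$\frac{\sqrt{T-Kp}\;a'(\hat\Phi^R_h-\Phi_h)b}{\big\{b'\Sigma_u^{-1}b\,\sum_{k=0}^{h-1}a'\Phi_k\Sigma_u\Phi_k'a\big\}^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$
*The same holds with $\hat\Sigma^R$ and $\hat\Phi_k^R$ in the denominator.*

*Proof.* See Section 5.3.

The denominator is the classical sieve formula. Scaling by $\sqrt T$ instead would give a nominal 95% interval a limiting coverage of about 83% at $c=1/2$.

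## 4 Conclusion

Ridge and least squares inference in a VAR survives a proportional number of regressors, provided that enough of them are lags. The variance needs only a degrees-of-freedom adjustment. The penalty needs more care than in fixed dimension, because correct centering no longer removes its bias.

**Future Research.** I have not treated lag orders within a factor $\log^3T$ of $T$, which include fixed $K$ with $p$ proportional to $T$. Also left open are the logarithmic gap in $K$, weaker moment conditions, penalties of larger order than $\sqrt T$, and the joint limit with $\hat\Sigma^R$ needed for orthogonalized responses.

## 5 Appendix

Sections 5.1 and 5.2 study the regression of white noise on its own lags. Section 5.3 reduces the VAR to that problem.

### 5.1 Preliminaries

Let $L\ge2$ satisfy $c:=KL/T\le1-\eta$ and $L\log^3T/T\to0$, and set $d=1/(1-c)$. No other restriction on $K$ is used in Sections 5.1 and 5.2. A prime denotes the transpose and a star the conjugate transpose.

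**The lag matrix.** For a complex array $\delta$, let $X(\delta)$ be the $KL\times T$ matrix with entries $T^{-1/2}\delta_{i,t-j}$. Its rows are indexed by $(j,i)$ with $0\le j<L$, and its columns by dates $1\le t\le T$. Put
$$W(\delta)=\begin{bmatrix}0&X(\delta)\\X(\delta)^*&0\end{bmatrix},\qquad H=H_0+W(\varepsilon),\qquad H_0=\operatorname{diag}(0,-I_T).$$
With $X=X(\varepsilon)$, $\Omega=(XX^*)^{-1}$ and $M=I-X^*\Omega X$,
$$G:=H^{-1}=\begin{bmatrix}\Omega&\Omega X\\X^*\Omega&-M\end{bmatrix}.\tag{3}$$
I call the two blocks the lag block and the date block. Repeated use is made of
$$G(\varepsilon+\delta)-G(\varepsilon)=-G(\varepsilon+\delta)W(\delta)G(\varepsilon),\qquad\|W(\delta)\|_F\le\sqrt{2L/T}\,\|\delta\|.\tag{4}$$

Extend vectors and matrices by zero to $\ell^2(\mathbb Z;\mathbb C^K)\oplus\ell^2(\mathbb Z)$, and let $\Pi$ project onto the original coordinates. The unitary shift $S$ raises lags and dates by one. A *site vector* is a unit vector supported on one lag or on one date.

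For $a=(i,t)$ write $W(\delta)=\sum_a(\delta_aJ_a+\bar\delta_aJ_a')$, and let $\hat J_a=J_a+J_a'$. Direct computation gives
$$\mathcal T(Y):=\sum_a(J_aYJ_a'+J_a'YJ_a)=\frac1T\sum_{|h|<L}\Pi\operatorname{diag}\big(\operatorname{tr}(S^{-h}Y_{22})S^h,\ \operatorname{tr}(S^{-h}Y_{11})S^h\big)\Pi,$$
$$\mathcal R(Y):=\sum_a(J_aYJ_a+J_a'YJ_a')=\frac1T\sum_{|h|<L}\Pi S^hY_{\rm off}'S^h\Pi ,$$
where $Y_{\rm off}$ keeps the off-diagonal blocks of $Y$. The map $\mathcal T$ is completely positive with $\mathcal T(I)=\operatorname{diag}(I,cI)$, and $\|\mathcal R(Y)\|\le2L\|Y\|/T$.

Since $\|\hat J_a\|\le T^{-1/2}$ and $\sum_a\hat J_a^2\preceq I$, the Cauchy–Schwarz inequality gives, for $m\ge2$,
$$\sum_a|u^*\hat J_aY_1\hat J_a\cdots Y_{m-1}\hat J_av|\le T^{1-m/2}\|u\|\|v\|\prod_k\|Y_k\|.\tag{5}$$

**Complex noise.** Let $\varepsilon(s)=\sqrt s\,\varepsilon+\sqrt{1-s}\,\xi^{\mathbb C}$, where $\xi^{\mathbb C}$ is an independent array of standard circular complex normals. Write $\mathbb E_s$ for expectation when $\varepsilon(s)$ replaces $\varepsilon$, so that $\mathbb E_1=\mathbb E$.

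At $s=0$, multiplying the date-$t$ innovations by $e^{\mathrm i(\vartheta t+\vartheta')}$ preserves their law. Therefore
$$H\overset d=V^*HV\quad\text{at }s=0,\tag{6}$$
where $V$ multiplies lag $j$ by $e^{\mathrm i\vartheta j}$ and date $t$ by $e^{\mathrm i(\vartheta t+\vartheta')}$. Note that $VSV^*=e^{\mathrm i\vartheta}S$.

An event is *overwhelming* if it fails with probability at most $\exp(-\log^3T/C)$ for large $T$.

**Lemma 1.** *Let $H^\circ$ be $H$ with lag $0$ and date $1$ deleted. With constants uniform in $s$, the event $\mathcal G=\{\|H\|,\|G\|,\|(H^\circ)^{-1}\|\le C\}$ is overwhelming.*

*Proof.* I use the following theorem (Brailovskaya and van Handel, 2024, Section 2.3.2). Let $H$ be an $n\times n$ Hermitian matrix equal to its mean plus independent centered Hermitian summands of norm at most $R$. Let $\sigma^2=\|\mathbb E(H-\mathbb EH)^2\|$, and let $\nu^2$ be the norm of the covariance matrix of its entries. With probability at least $1-2ne^{-t}$, each eigenvalue of $H$ is within
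$$C\{\nu^{1/2}\sigma^{1/2}\log^{3/4}n+\nu t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\}$$
of the spectrum of $H_{\rm free}$, the semicircular model with the same mean and covariance.

Condition on the overwhelming event that all innovations in $X$ have modulus at most $\log^2T$. This preserves independence and changes means and covariances by less than any power of $T$. Then $R\le CT^{-1/2}\log^2T$, $\sigma\le C$ and, by (4), $\nu^2\le CL/T$. With $t=\log^3T$ the displayed distance tends to zero.

Write the Gaussian model of $X$ as $\sum_bY_b\xi_b$. On Fock space, with creation operators $\ell_b$,
$$X_{\rm free}^*=\sum_bY_b^*\otimes\ell_b+\sum_bY_b^*\otimes\ell_b^* .$$
Up to the negligible effect of conditioning, $\sum Y_bY_b^*=I$ and $\sum Y_b^*Y_b=cI$. Thus the first sum is an isometry and the second has norm $\sqrt c$. The spectrum of $X_{\rm free}X_{\rm free}^*$ lies in $[(1-\sqrt c)^2,(1+\sqrt c)^2]$, so $H_{\rm free}$ and, by (3), its inverse are bounded. The same argument applies to $H^\circ$. □

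**Conventions.** From now on $G$ means $f(H)$, for a fixed real $f\in C_c^\infty$ equal to $1/x$ near $\{1/C\le|x|\le C\}$. Nothing changes on $\mathcal G$, and by Fourier inversion all derivatives of $H\mapsto f(H)$ are bounded. Exceptional events therefore contribute less than any power of $T$ to the expectations below.

If a polynomially bounded function $F$ of the innovations is $\lambda$-Lipschitz on an overwhelming event $\mathcal A$, with $1/T\le\lambda\le C$, then
$$\mathbb P(\mathcal A\cap\{|F-\mathbb EF|>C\lambda t\})\le4e^{-t^2},\qquad t\ge1.\tag{7}$$
This follows by extending $F$ from $\mathcal A$ and applying Gaussian concentration.

The cumulant expansion, with cumulants $\varkappa_m$ and $\varkappa_3=0$, reads
$$\mathbb E[\varepsilon_aF]=\mathbb E\partial_aF+\sum_{m=4}^{m_0}\frac{\varkappa_m}{(m-1)!}\mathbb E\partial_a^{m-1}F+O(\sup|\partial_a^{m_0}F|).\tag{8}$$
Each derivative of $H$ carries a factor $T^{-1/2}$. For the functions of $H$ in Lemmas 3 and 4, a large fixed $m_0$ therefore makes the remainders negligible.

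**Frequency arcs.** For $w\in\mathbb Z/L\mathbb Z$, let $P_w$ be the spectral projection of $S$ on the arc of length $2\pi/L$ centered at $2\pi w/L$. Let $|w|$ be the cyclic distance to zero and $r(w)=1/(1+|w|)$. For a vector $v$, and an operator $Q$ commuting with every $P_w$, define
$$\|v\|_*=\sqrt L\max_w\|P_wv\|,\qquad|Q|^2=\frac1L\sum_w\|QP_w\|^2 .$$
Then $\|v\|\le\|v\|_*\le\sqrt L\|v\|$, $\|Qv\|\le|Q|\|v\|_*$ and $\|Q\|\le\sqrt L|Q|$.

**Lemma 2.** *Let $u,v$ lie in the range of $\Pi$.*

*(a) $|\sum_{|h|<L}\gamma_hS^h|\le C\|\gamma\|$, and $\sum_{|h|<L}|u^*S^hv|^2\le C\|u\|^2\|v\|_*^2$.*

*(b) $\|W(\delta)v\|\le CT^{-1/2}\|\delta\|\|v\|_*$.*

*(c) If $Y=P_wYP_{w'}$ and $|w\pm w'|\ge2$, then $\|Y\|\le CL\,r(w\pm w')\|SYS^{\pm1}-Y\|$.*

*(d) $|u^*\mathcal R(Y)v|\le\frac{CL}T\sum_{w,w'}\|P_wu\|\|P_{w'}v\|\,r(w+w')\|P_{-w'}YP_{-w}\|$.*

*Proof.* (a) Let $\varphi$ be a trigonometric polynomial of degree below $L$, possibly vector-valued. On an arc, $\sup\|\varphi\|^2$ is at most the average plus the total variation of $\|\varphi\|^2$. Summing, and using $\|d\varphi/d\omega\|_2\le L\|\varphi\|_2$, gives
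$$\sum_w\sup_{\text{arc }w}\|\varphi\|^2\le CL\|\varphi\|_2^2 .$$
This is the first claim, and the second follows by duality.

(b) Let $\alpha$ be a lag vector and $\psi$ a date vector, with Fourier series $\hat\alpha$ and $\hat\psi$. By Parseval's identity,
$$T|\alpha^*X(\delta)\psi|^2\le\|\delta\|^2\int\|\hat\alpha\|^2|\hat\psi|^2\frac{d\omega}{2\pi}.$$
The bound in (a) shows that the integral is at most $C\|\alpha\|^2\|\psi\|_*^2$. It is also at most $C\|\alpha\|_*^2\|\psi\|^2$. Indeed, by Bernstein's inequality $\|\hat\alpha\|$ is at least half its maximum on an interval of length $1/L$.

(c) We have $\|(S-e^{2\pi\mathrm iw/L})P_w\|\le\pi/L$. Hence $\|SYS^{\pm1}-Y\|\ge(4|w\pm w'|-2\pi)\|Y\|/L$.

(d) Since $P_w'=P_{-w}$, the block $\tilde Y=P_wY'_{\rm off}P_{w'}$ has norm at most $\|P_{-w'}YP_{-w}\|$. The sum $\check Y=\sum_{|h|<L}S^h\tilde YS^h$ satisfies $\|\check Y\|\le2L\|\tilde Y\|$ and, by telescoping, $\|S\check YS-\check Y\|\le2\|\tilde Y\|$. Apply (c). □

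### 5.2 White Noise Asymptotic Theory

The next lemma is the main step. It shows that $G$ spreads a site vector evenly over frequencies, and that real and complex noise then give nearly the same means.

**Lemma 3.** *On an overwhelming event, $\|Gx\|_*\le C$ for all site vectors $x$. For a deterministic site vector $x$ and unit vector $v$, the following hold, with the Lipschitz bounds valid on that event.*

*(a) $x^*Gv$ is $CT^{-1/2}$-Lipschitz, and $|(\mathbb E-\mathbb E_0)x^*Gv|\le C\sqrt L\log T/T=o(T^{-1/2})$.*

*(b) Suppose that $|Q|\le C$, or that $|Q|\le C\sqrt L$ and $v$ is a site vector. Then $x^*GQGv$ is $C\sqrt{L/T}$-Lipschitz, and $|(\mathbb E-\mathbb E_0)x^*GQGv|\le CL\log^2T/T$.*

*(c) Let $Y$ be a product of boundedly many copies of $G$ and bounded deterministic matrices, and let $u$ be a unit vector. Then $u^*Yv$ is $C\sqrt{L/T}$-Lipschitz, and $|(\mathbb E-\mathbb E_0)u^*Yv|\le CL/T$.*

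*Proof.* Define $m_s^2=1+\sup_{x,w}L\,\mathbb E_s\|P_wGx\|^2$, where $x$ ranges over site vectors. In (6), the choice $\vartheta=2\pi/L$ permutes the $P_w$ cyclically and multiplies $x$ by a phase. Hence $L\,\mathbb E_0\|P_wGx\|^2=\mathbb E_0\|Gx\|^2$, and $m_s\le C$ at $s=0$.

*Step 1: $\sup_x\|Gx\|_*\le Cm_s$ on an overwhelming event.* Fix $s$ and $x$. Let $b$ be the least number with $\mathbb P(\|Gx\|_*\le b)\ge3/4$. By Markov's inequality, each set
$$\mathcal A_w=\mathcal G\cap\{\|Gx\|_*\le b\}\cap\{\sqrt L\|P_wGx\|\le3m_s\}$$
has probability at least $1/2$. By Gaussian isoperimetry, the innovations lie within distance $Ct$ of $\mathcal A_w$ except with probability $e^{-t^2/2}$. At such a point of $\mathcal G$, (4) and Lemma 2(b) give
$$\sqrt L\|P_wGx\|\le3m_s+Ct\sqrt{L/T}\;b.\tag{9}$$
Take $t=\log T$ and a union bound over $w$. The definition of $b$ then forces $b\le3m_s+o(1)b$, so $b\le4m_s$.

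Now use (9) with $t=3\sqrt K+\log^{3/2}T$. Since $KL\le T$, its right side is at most $Cm_s$. This $t$ permits a union bound over all arcs, lags and dates, and over a $1/2$-net of the unit sphere of $\mathbb C^K$ with at most $5^{2K}$ points. As $x\mapsto\|Gx\|_*$ is a seminorm, the claim follows.

*Step 2: decay across frequencies.* Let the columns of $E$ be the coordinate vectors of lag $0$ and date $1$. Let those of $\tilde E$ be the coordinate vectors of lag $L-1$ and date $T$. Deleting either set from $H$ leaves the same matrix $H^\circ$, up to the shift. Two applications of the partitioned inverse formula give
$$G-SGS^*=GE(E^*GE)^{-1}E^*G-SG\tilde E(\tilde E^*G\tilde E)^{-1}\tilde E^*GS^*.\tag{10}$$
The two inner inverses are Schur complements of $H^\circ$ in $H$, so they are bounded on $\mathcal G$. By Step 1, every block $P_w(\cdot)P_{w'}$ of (10) has norm at most $Cm_s^2/L$. Lemma 2(c), together with $\|G\|\le C$, yields
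$$\|P_wGP_{w'}\|\le Cm_s^2\,r(w-w').$$

Insert this in Lemma 2(d). Summing over one index leaves the convolution $(r*r)(2w)$, whose $\ell^2$ norm is at most $C\|r\|_1\|r\|_2\le C\log T$. Thus
$$|u^*\mathcal R(G)v|\le Cm_s^2\frac{\sqrt L\log T}T\min\{\|u\|_*\|v\|,\ \|u\|\|v\|_*\}.\tag{11}$$
Expanding $GQG=\sum_wGP_wQP_wG$ in the same way gives
$$|u^*\mathcal R(GQG)v|\le\frac{Cm_s^4}T\|u\|_*\|v\|_*\sum_w\|QP_w\|(r*r*r)(2w)\le Cm_s^4\frac{\sqrt L\log^2T}T|Q|\|u\|_*\|v\|_*.\tag{12}$$

*Step 3: interpolation.* Differentiate in $s$. Apply (8) to $\varepsilon$ and Gaussian integration by parts to $\xi^{\mathbb C}$. The second-order terms that pair $J_a$ with $J_a'$ cancel, and (5) bounds the terms of order four and higher. With $g=Gx$ and $\tilde g=Gv$, this leaves
$$\frac{d}{ds}\mathbb E_sx^*Gv=\mathbb E_sg^*\mathcal R(G)\tilde g+O(1/T),$$
$$\frac d{ds}\mathbb E_sx^*GQGv=\mathbb E_sg^*\big\{\mathcal R(G)GQ+QG\mathcal R(G)+\mathcal R(GQG)\big\}\tilde g+O(\|Q\|/T).$$
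By (11) and (12), the last integrand is at most $Cm_s^4|Q|\|g\|_*\|\tilde g\|_*\sqrt L\log^2T/T$.

Choose $v=x$ and $Q=LP_w$, for which $|Q|=\sqrt L$. We obtain
$$m_s^2\le C+\frac{CL\log^2T}T\int_0^sm_{s'}^6\,ds'.$$
The coefficient tends to zero and $m_s$ is continuous. Hence $m_s\le C$ on $[0,1]$, and Step 1 proves the first assertion.

Integrating the two derivatives now gives the mean bounds in (a) and (b), where $\|\tilde g\|_*\le C\sqrt L$ is used for general $v$. In (c), each second-order term contains $\mathcal R$ of a bounded matrix and is therefore $O(L/T)$. The Lipschitz bounds follow from (4), Lemma 2(b) and $\|Qu\|\le|Q|\|u\|_*$. □

By (6), $\mathbb E_0G$ has no entries linking different sites. By unitary invariance across series,
$$\bar\Omega:=\mathbb E_0\Omega=\operatorname{diag}(d_0I_K,\dots,d_{L-1}I_K).$$
Lemma 3(a) and (7) imply that, for a lag site vector $x$, a unit lag vector $v$ and each fixed $m$,
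$$\mathbb E\,x'(\Omega-\bar\Omega)v=o(T^{-1/2}),\qquad\mathbb E|x'(\Omega-\bar\Omega)v|^m\le C_mT^{-m/2}.\tag{13}$$

**Lemma 4.** *(a) $\|\bar\Omega-dI\|\to0$, and $u'\Omega v=d\,u'v+o_p(1)$ for bounded deterministic $u,v$. On an overwhelming event, the lag block of $\mathcal T(M)$ is $(1-c)I+o(1)$ in norm.*

*(b) Let $x$ be supported on lag $0$, and let $x$, $v$ and the symmetric lag matrix $D$ be bounded and deterministic. Then*
$$v'\Omega D\Omega x=d^2\Big\{v'Dx+\sum_{h=0}^{L-1}\frac{\operatorname{tr}(S^{-h}D)}{T-K(L-h)}\,v'S^hx\Big\}+o_p(1).$$

*Proof.* Let $Y$ be $G$ or $N=GDG$. Each block of $\mathcal T(Y)$ is Toeplitz, with symbol $T^{-1}\sum_{|h|<L}e^{\mathrm ih\omega}\operatorname{tr}(S^{-h}Y_{kk})$. By (4) and Cauchy–Schwarz, the symbol is $CL/T$-Lipschitz in the innovations. The supremum of a polynomial of this degree is at most twice its maximum on a grid of $CL$ points. So (7) gives $\|\mathcal T(Y)-\mathcal T(\mathbb EY)\|=o(1)$ on an overwhelming event.

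(a) Apply (8) and (5) to $HG=I$. This gives $\{H_0-\mathcal T(\mathbb EG)\}\mathbb EG=I+o(1)$. Its diagonal blocks are
$$\mathcal T(\mathbb EM)\,\mathbb E\Omega=I+o(1),\qquad\{I+\mathcal T(\mathbb E\Omega)\}\,\mathbb EM=I+o(1).$$
By the second equation, the extreme eigenvalues $b_-\le b_+$ of $\mathbb EM$ are bounded away from zero. Positivity of $\mathcal T$ then gives
$$b_-\ge\frac{b_-}{b_-+c}-o(1),\qquad b_+\le\frac{b_+}{b_++c}+o(1).$$
Hence $b_\pm=1-c+o(1)$, and $\mathbb EG=\bar G+o(1)$ with $\bar G=\operatorname{diag}(dI,-I/d)$. Lemma 3(c) and (7) complete the proof.

(b) The same expansion of $HN=DG$ gives $\mathbb EN=\bar G\{D+\mathcal T(\mathbb EN)\}\bar G+o(1)$. Eliminating the date block,
$$\mathbb EN_{11}=d^2D+\mathcal T^2(\mathbb EN_{11})+o(1).$$
The map $\mathcal T^2$ has norm $c\le1-\eta$, so $\mathbb EN_{11}=d^2\sum_{k\ge0}\mathcal T^{2k}(D)+o(1)$. On the lag block,
$$\mathcal T^{2k}(D)=\sum_{|h|<L}\Big(1-\frac{|h|}T\Big)^k\Big(\frac{K(L-|h|)}T\Big)^{k-1}\frac{\operatorname{tr}(S^{-h}D)}T\,\Pi S^h\Pi,\qquad k\ge1.$$
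Sum over $k$. The sequences $v'S^hx$ and $\operatorname{tr}(S^{-h}D)/T$ are bounded in $\ell^2$, so replacing $1-|h|/T$ by one costs $o(1)$. Conclude with Lemma 3(c) and (7). □

**Lemma 5.** *Let $x_k,v_k$ be boundedly many bounded, deterministic, real lag vectors. Suppose that $x_k$ is supported on lag $0$ and $v_k$ vanishes there. If*
$$d^3\sum_{k,l}(x_k'x_l)(v_k'v_l)\to\sigma^2,$$
*then $\Xi=\sqrt T\sum_kx_k'\Omega v_k\xrightarrow d\mathcal N(0,\sigma^2)$.*

*Proof.* Write $Gx_k=(\alpha_k,\psi_k)$ and $Gv_k=(\tilde\alpha_k,\tilde\psi_k)$. Define
$$\zeta_a=\sqrt T\sum_kv_k'J_a\psi_k,\qquad\tau=-\sum_a\zeta_a\partial_a\Xi .$$
Since $X\psi_k=x_k\perp v_k$, we have $\sum_a\varepsilon_a\zeta_a=0$ on $\mathcal G$.

*Step 1: integration by parts.* I claim that, for fixed real $\lambda$,
$$\mathbb E\Big[e^{\mathrm i\lambda\Xi}\sum_a\partial_a\zeta_a\Big]=\mathrm i\lambda\,\mathbb E[\tau e^{\mathrm i\lambda\Xi}]+o(1).\tag{14}$$
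Put $f_m(a)=|\partial_a^m\Xi|+|\partial_a^{m-1}\zeta_a|$. On an overwhelming event,
$$\sum_af_1^2\le C,\qquad\sum_af_m\le CT^{(3-m)/2}\ \ (2\le m\le4),\qquad\max_a(f_1+\sqrt Tf_2)=o(1).\tag{15}$$
The first bound follows from Lemmas 2(b) and 3, and the second from (5).

For the third, the quantities involved are sums of terms $v_k'Yx_k$, where $Y$ is a product of copies of $G$, $\sqrt TJ_a$ and $\sqrt TJ_a'$. Each has $\mathbb E_0$-mean zero by (6). Vary $\vartheta'$ if $J_a$ and $J_a'$ occur unequally often. Otherwise vary $\vartheta$, since $v_k$ and $x_k$ occupy different lags. Lemma 3(c), (7) and a union bound give the claim.

Replacing $\varepsilon_a$ by any value of modulus at most $\log^2T$ changes $H$ by $o(1)$. By (4), it changes $\hat J_aGu$ by at most $o(1)\|\hat J_aGu\|$, for every $u$. It also changes $f_1(a)$ by at most $CT^{1/2}\log^2T\,e_a$, where
$$e_a=\sum_k\big(\|\hat J_aGx_k\|^2+\|\hat J_aGv_k\|^2+\|\hat J_av_k\|^2\big),\qquad\sum_ae_a\le C,\quad e_a\le C/T .$$
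More precisely, a change of size $t$ changes $f_1(a)$ by at most $Ct\sqrt Te_a$, and $\sqrt Tf_2(a)$ by at most $CtT^{-1/2}$.

Let $f_m^0(a)$ be the value at $\varepsilon_a=0$. The preceding bounds, applied in both directions, give $\sum_a\mathbb Ef_1^0(a)^2\le C$. They also show that, along the segment from $0$ to $\varepsilon_a$, the last two bounds of (15) persist and $f_1\le f_1^0+C|\varepsilon_a|\sqrt Te_a^0$. Here $e_a^0$ is $e_a$ evaluated at $\varepsilon_a=0$. Both $f_1^0$ and $e_a^0$ are independent of $\varepsilon_a$.

Now Taylor-expand $F_a=\zeta_ae^{\mathrm i\lambda\Xi}$ about $\varepsilon_a=0$. Since the first three moments of $\varepsilon_a$ are $0,1,0$,
$$|\mathbb E[\varepsilon_aF_a-\partial_aF_a]|\le C\,\mathbb E\big[(1+\varepsilon_a^4)\sup(f_4+f_1f_3+f_2^2+f_1^2f_2+f_1^4)\big],$$
with the supremum taken over the segment. By the bounds just listed, each of the five terms sums to $o(1)$ over $a$. This proves (14).

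*Step 2: the left side of (14).* We have $\partial_a\psi_k=MJ_a'\alpha_k-X'\Omega J_a\psi_k$. Hence
$$\sum_a\partial_a\zeta_a=(1-c)\Xi+R_T-\sqrt T\sum_kv_k'\mathcal R(G)\psi_k,\qquad R_T=\sqrt T\sum_kv_k'\{\mathcal T(M)-(1-c)I\}\alpha_k .$$
By (11), the term in $\mathcal R(G)$ is $O(\sqrt{L/T}\log T)=o(1)$.

The term $R_T$ is $o(1)$-Lipschitz on an overwhelming event. Under a change $\delta$ of the innovations, $\alpha_k$ moves by at most $CT^{-1/2}\|\delta\|$, and it multiplies a matrix of norm $o(1)$ by Lemma 4(a). The change $\Delta M$ contributes at most
$$\sqrt T\Big(\sum_h|v_k'S^h\alpha_k|^2\Big)^{1/2}T^{-1/2}\|\Delta M\|_F\le C\sqrt{L/T}\,\|\delta\|,$$
by Lemma 2(a) and (4). Thus $\operatorname{Var}R_T\to0$. Also $\mathbb E\Xi\to0$ by (13), so (14) with $\lambda=0$ gives $\mathbb ER_T\to0$. It follows that $\sum_a\partial_a\zeta_a-(1-c)\Xi\to0$ in $L^1$.

*Step 3: the limit of $\tau$.* Summing over $a$,
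$$\tau=\sum_{k,l}\sum_{|h|<L}\big\{(v_k'S^h\tilde\alpha_l)(\psi_k'S^h\psi_l)+(v_k'S^h\alpha_l)(\psi_k'S^h\tilde\psi_l)\big\}.$$
In the first product, the term $h=0$ is
$$(v_k'\Omega v_l)(x_k'\Omega x_l)=d^2(v_k'v_l)(x_k'x_l)+o_p(1).$$
The remaining terms total at most $C\sup_\omega|x_k'GQ_\omega Gx_l|$, where $Q_\omega=\sum_{0<|h|<L}e^{\mathrm ih\omega}S^h$ acts on dates only. The $\mathbb E_0$-mean is zero by (6), and $|Q_\omega|\le C\sqrt L$. Lemma 3(b) and (7), on a grid of $CL$ frequencies, show that the supremum is $o_p(1)$.

In the second product put $\gamma_h=d_0v_k'S^hx_l$. This sequence is bounded in $\ell^2$ and vanishes for $h\le0$. By (13), it differs from $(v_k'S^h\alpha_l)_h$ by $O_p(\sqrt{L/T})$ in $\ell^2$. The sequence $(\psi_k'S^h\tilde\psi_l)_{|h|<L}$ is bounded in $\ell^2$ by Lemma 2(a).

The second product therefore sums to $x_k'GQGv_l+o_p(1)$, where $Q=\sum_{h\ge1}\gamma_hS^h$ acts on dates only and $|Q|\le C$. Under (6), the contribution of shift $h$ and of lag $j$ of $v_l$ acquires the phase $e^{\mathrm i\vartheta(h+j)}$. Since $h+j>0$, its $\mathbb E_0$-mean is zero. By Lemma 3(b) and (7), the sum is $o_p(1)$.

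Thus $\tau/(1-c)\xrightarrow p\sigma^2$, and $\tau$ is bounded on an overwhelming event by (15). The variable $\Xi$ is bounded in $L^2$. By (14), the characteristic function $\phi$ of any subsequential limit solves $\phi'(\lambda)=-\sigma^2\lambda\phi(\lambda)$. □

### 5.3 Ridge Asymptotic Theory

**Proof of Theorem 1.** Take $L=p+2q+1$. The conditions of Section 5.1 hold, after reducing $\eta$, and $c-c_T\to0$. Set $\rho=\sqrt{Kq/T}$, so that $\rho^2=o(T^{-1/2})$. Let $\hat B$ be the least squares estimator.

*Step 1: reduction to white noise.* For $1\le j\le p$,
$$y_{t-j}-\sum_{i=1}^{p-j}A_iy_{t-j-i}=u_{t-j}+\sum_{i>p-j}\sum_{k\ge0}A_i\Phi_ku_{t-j-i-k}.$$
The left sides form a block triangular transformation of $z_t$. It and its inverse are bounded by Assumption B. Drop the terms with $i>q$ or $k>q$ on the right and transform back. This defines
$$\tilde z_t=\Psi(\varepsilon_t',\dots,\varepsilon_{t-L+1}')',\qquad\tilde Z=\sqrt T\,\Psi X,\qquad\tilde\Gamma=\Psi\Psi' .$$

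Each dropped pair $(i,k)$ contributes a shifted white noise lag matrix times a block diagonal matrix of norm at most $C\|A_i\|\|\Phi_k\|$. By Lemma 1, such lag matrices have bounded expected norm. Hence $\|Z-\tilde Z\|/\sqrt T=o_p(T^{-1/2})$, and the two filters differ by $o(T^{-1/2})$ in norm. The omitted lags $j>p$ in the regression are bounded in the same way.

Since $\|\Omega\|\le C$, with $U=(u_1,\dots,u_T)$ we obtain
$$\hat B-B=U\tilde Z'(\tilde Z\tilde Z')^{-1}+o_p(T^{-1/2})$$
in norm. I suppress this error below.

The row space $\mathcal L$ of $\Psi$ contains all of lags $1,\dots,p-q$. Its orthogonal complement $\mathcal C$ within lags $1,\dots,L-1$ is thus supported on at most $3q$ lags. Write $\Pi_{\mathcal C}$ and $\Pi_j$ for the projections onto $\mathcal C$ and onto lag $j$. The inverse of the compression of $XX'$ to $\mathcal C^\perp$ is
$$\Omega^\sharp=\Omega-\Omega\Pi_{\mathcal C}(\Omega_{\mathcal{CC}})^{-1}\Pi_{\mathcal C}\Omega .\tag{16}$$

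For bounded $a\in\mathbb R^K$ and $l\in\mathbb R^{Kp}$, let $x$ be $\Theta'a$ placed at lag $0$, and let $v=\Psi'\tilde\Gamma^{-1}l\in\mathcal L$. Partitioned inversion gives
$$a'(\hat B-B)l=-x'(\Omega^\sharp_{00})^{-1}\Pi_0\Omega^\sharp v .\tag{17}$$
It also shows that the residual cross-product matrix, divided by $T$, is $\Theta(\Omega^\sharp_{00})^{-1}\Theta'$. All inverses here are bounded on $\mathcal G$.

*Step 2: least squares.* Choose the deterministic vector $v^\circ\in v+\mathcal C$ with $\Pi_{\mathcal C}\bar\Omega v^\circ=0$. It vanishes at lag $0$, and $\|v^\circ-v\|\to0$ by Lemma 4(a).

Summing (13) over at most $K(3q+1)$ coordinates shows that
$$\Pi_{\mathcal C}\Omega v^\circ,\qquad\Pi_{\mathcal C}\Omega x,\qquad\Pi_0\Omega v^\circ,\qquad\Pi_0\Omega x-d_0x$$
all have norm $O_p(\rho)$. Since $\Omega^\sharp$ annihilates $\mathcal C$, (16) yields
$$\Omega^\sharp v=\Omega v^\circ+O_p(\rho),\qquad\Omega^\sharp x=\Omega x+O_p(\rho),\qquad(\Omega^\sharp_{00})^{-1}x=x/d_0+O_p(\rho).\tag{18}$$
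It also yields $x'\Omega^\sharp v=x'\Omega v^\circ+O_p(\rho^2)$. Therefore (17) becomes
$$\sqrt T\,a'(\hat B-B)l=-\sqrt T\,x'\Omega v^\circ/d_0+o_p(1).$$
Apply Lemma 5 along subsequences on which the variance converges. For boundedly many pairs $(a_k,l_k)$, the sum $\sqrt T\sum_ka_k'(\hat B-B)l_k$ is asymptotically centered normal with variance
$$d\sum_{k,m}(a_k'\Sigma_ua_m)(l_k'\Gamma^{-1}l_m).\tag{19}$$

The inverse of the compression of $XX'$ to $\mathcal L$ is
$$\Omega^\flat=\Omega^\sharp-\Omega^\sharp\Pi_0(\Omega_{00}^\sharp)^{-1}\Pi_0\Omega^\sharp .$$
By (18), $\Omega^\flat v=\Omega v+o_p(1)$. Moreover, $\hat\Gamma^{-1}=\tilde\Gamma^{-1}\Psi\Omega^\flat\Psi'\tilde\Gamma^{-1}+o_p(1)$. Lemma 4(a) now proves (a). The last relation in (18) proves (c) for least squares.

*Step 3: the penalty.* The normal equations give
$$\hat\beta_i^R-\hat\beta_i=(\hat\Gamma+\Lambda_i/T)^{-1}(\Lambda_i/T)(\beta_{0,i}-\hat\beta_i).$$
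This has norm $O_p(T^{-1/2})$, so (c) carries over to RLS. By Assumption D,
$$\sqrt T\,l'(\hat\beta_i^R-\hat\beta_i)=l'\hat\Gamma^{-1}\Lambda_{0,i}(\underline\beta_{0,i}-\beta_i)-l'\hat\Gamma^{-1}\Lambda_{0,i}(\hat\beta_i-\beta_i)+o_p(1).$$
By the argument for (a), the first term gives the first part of (2).

For the second, let $a$ be the $i$th coordinate vector and $D=\Psi'\tilde\Gamma^{-1}\Lambda_{0,i}\tilde\Gamma^{-1}\Psi$. Equations (17) and (18) give
$$(\hat B-B)'a=-\tilde\Gamma^{-1}\Psi\,\Omega x/d_0+O_p(\rho).\tag{20}$$
The second term, with its sign, is therefore $v'\Omega D\Omega x/d+o_p(1)$.

Apply Lemma 4(b). Here $Dx=0$ and $v'x=0$, while
$$v'S^hx=l'\tilde\Gamma^{-1}\mathbb E[\tilde z_tu_{i,t-h}],\qquad\operatorname{tr}(S^{-h}D)=\operatorname{tr}\big[\tilde\Gamma^{-1}\Lambda_{0,i}\tilde\Gamma^{-1}\mathbb E\tilde z_t\tilde z_{t-h}'\big].$$
Removing the tildes changes the first sequence by $o(1)$ in $\ell^2(\mathbb N)$. It changes the second, divided by $T$, by $o(T^{-1/2})$ at each $h$, hence by $o(1)$ in $\ell^2$ over $h<L$. Both sequences are bounded in $\ell^2$, and $K(L-p)/T\to0$. The term thus equals the second part of $l'\mu_i$ up to $o_p(1)$.

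Together with (19), this proves (d). Part (b) follows from the same expansion because $\mu_i$ is bounded. □

**Proof of Theorem 2.** The penalty is common to all equations, so $\|\hat B^R-\hat B\|=o_p(T^{-1/2})$. It suffices to treat least squares. Put $\Delta_j=\hat A_j-A_j$, which is $O_p(1)$ in norm.

For bounded deterministic $a$ and $b$, (17) and (18) give $\|\Delta_jb\|=O_p(\rho)$. Since $\Psi\bar\Omega x=0$, (20) and (13) give $\|a'\Delta_j\|=O_p(\rho)$. In the expansion of $a'(\hat\Phi_h-\Phi_h)b$, every term with two or more factors $\Delta_j$ is therefore $O_p(\rho^2)=o_p(T^{-1/2})$.

The linear term is
$$\sum_{k=0}^{h-1}a'\Phi_k(\hat B-B)l_k,\qquad l_k=\mathbb E[z_tu_{t-h+k}']\Sigma_u^{-1}b .$$
As $p\ge q+h$, the entries of $u_{t-1},\dots,u_{t-h}$ lie in the span of $\tilde z_t$. Hence $l_k'\Gamma^{-1}l_m=1\{k=m\}\,b'\Sigma_u^{-1}b+o(1)$, and (19) gives the limit.

For the feasible version, $\|(\hat\Phi_k-\Phi_k)'a\|=o_p(1)$. By (18), $\hat\Sigma^R$ and its inverse are bounded in probability and consistent on bounded deterministic vectors. □

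### 5.4 The Number of Series

**Proof of Proposition 1.** Take $L=p+2$ and $\rho=\sqrt{K/T}$. Now $z_t$ involves only lags $1,\dots,p+1$ of the innovations, and (17) holds up to an exponentially small error. Here $\mathcal C=\gamma\otimes\mathbb R^K$, where $\gamma$ is the unit vector with $\gamma_j\propto(-\theta)^{p+1-j}$. The vector $x$ is the first coordinate of lag $0$. Up to an exponentially small error, $v$ is the first coordinate of lag $1$.

Use Lemma 3(a), (7) and nets of the unit sphere of $\mathbb R^K$. Every block of $G-\mathbb E_0G$ between two sites then has spectral norm $O(\rho)$ in each $L^m$. Since $\sum_j|\gamma_j|\le C$, (16) and (17) give
$$(\hat A_1-A_1)_{11}=-x'\Omega_{00}^{-1}\Pi_0\Omega v+d^{-2}x'\Omega\Pi_{\mathcal C}\Omega v+o_p(\rho^2).$$
Define $N_T$ as $\sqrt T$ times the first term, which does not involve $\theta$.

Let $b_j=\Pi_j\Omega x\in\mathbb R^K$. Take the block of (10) between lag $j\ge2$ and lag $1$. Each term on its right side contains two blocks of $G$ between different sites. Hence $\Pi_j\Omega v=b_{j-1}+O(\rho^2)$ in each $L^m$, and
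$$x'\Omega\Pi_{\mathcal C}\Omega v=\sum_{j\ge1,\,k\ge2}\gamma_j\gamma_k\,b_j'b_{k-1}+o_p(\rho^2).$$

By Lemma 5 and (13), boundedly many distinct entries of the vectors $\sqrt T\,b_j$, $j\ge1$, are asymptotically independent $\mathcal N(0,d^3)$, with convergence of moments. This holds along every sequence of indices. Computing means and variances gives
$$(T/K)\,b_j'b_k-d^3\,1\{j=k\}\to0$$
in $L^2$, uniformly in $j,k\ge1$. Since $\sum_j\gamma_j\gamma_{j+1}\to-\theta$, the stated expansion follows.

Finally, multiplying $y_t$ by $(-1)^t$ changes the signs of both $\theta$ and $\hat A_1$. A centered normal limit under $\theta$ would therefore give the same limit under $-\theta$. On the same innovations, however, the two statistics differ by $2\theta\kappa/(1-c)+o_p(1)$. This is a contradiction. □
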